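\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ACV}{\mathsf{ACV}}
\newcommand{\sD}{\sigma_{\mathscr D}}
\newcommand{\eps}{\varepsilon}

\title{Unbiased measurement of conversion gain with guaranteed uncertainty\\ and a near-minimal number of frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the sample sizes of Hendrickson, Haefner, and Preece, the photon transfer estimator of conversion gain approximately meets a target relative uncertainty $\eps$. Their result concerns pseudomoments under normal noise, leaves a bias of order $\eps^2$, and needs the dark-to-illuminated variance ratio $\zeta$ in advance. We construct a sequential measurement that is exactly unbiased and whose true coefficient of variation is at most $\eps$ at every illumination level, without knowledge of $\zeta$. It assumes a known positive lower bound on the dark noise in electrons, and known bounds on the density and exponential tails of the standardized output. The normal and Poisson--Gaussian models with at least one electron of dark noise are covered. The expected number of frames exceeds the information bound for this noise class by at most $C(1-\zeta)^{-2}\log\log(16/(1-\zeta))$, where $C$ depends only on the assumed bounds and is not evaluated. For every $\eps\le1/2$ this excess is optimal in the worst case, up to the constant. For normal noise we also give a simple estimator that is unbiased under any tuning and has explicit bounds on its variance and cost.
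\end{abstract}

\section{Introduction}

The conversion gain $g$ turns the digital output of a pixel into a number of electrons, so its errors are passed on to most of the parameters reported by the photon transfer method \cite{janesick}. The usual estimate divides a difference of sample means by a difference of sample variances, computed from illuminated and dark frames. When the gain is measured pixel by pixel, thousands of frames are needed, and one wants to know how few will do.

Hendrickson, Haefner, and Preece \cite{HHP} studied this question for normal noise. Let $\eps$ be the target uncertainty (their $\mathsf{acv}_0$), $\zeta$ the ratio of dark to illuminated variance, and $\sD$ the dark noise in electrons. They prescribe
\begin{equation}\label{eq:hhpn}
n_1=\frac{2(1+\zeta)}{\eps^2(1-\zeta)^2}+1,\qquad n_2=\frac{2\zeta(1+\zeta)}{\eps^2(1-\zeta)^2}+1
\end{equation}
illuminated and dark frames. Their main result \cite[Theorem 5]{HHP} gives, for the absolute coefficient of variation and absolute relative bias as $\eps\to0$,
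\begin{equation}\label{eq:hhp}
\ACV_{\mathcal P}G=\sqrt{1+a}\,\eps+\mathcal O(\eps^3),\qquad
\mathsf{ARB}_{\mathcal P}G=\eps^2+\mathcal O(\eps^4),\qquad a=\frac{\zeta}{\sD^2(1+\zeta)},
\end{equation}
together with the next coefficients. The subscript marks regularized moments, because the true moments do not exist. The target is missed by a factor that is close to one only for large $\sD$ or small $\zeta$. Moreover, $\zeta$ is unknown in practice, and the effect of estimating it is not covered by (\ref{eq:hhp}).

We replace (\ref{eq:hhp}) with the non-asymptotic statement
\begin{equation}\label{eq:goal}
\E G=g,\qquad \ACV G\le\eps,\qquad
N^*\le\E N\le N^*+\frac{C}{(1-\zeta)^2}\log\log\frac{16}{1-\zeta}.
\end{equation}
Here $G$ is a new sequential estimator, $N$ is the number of frames it uses, and the moments are ordinary ones. The procedure needs only $\eps$ and a constant $\kappa$ that bounds the dark noise from below and controls the density and tails of the output. The constant $C$ depends only on $\kappa$. No procedure with the first two properties throughout this noise class can average fewer than $N^*$ frames. At fixed illumination $N^*$ grows like $\eps^{-2}$, while the excess stays bounded. We also show that the iterated logarithm cannot be removed.

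Section \ref{sec:model} gives the noise model. Section \ref{sec:review} reviews earlier work and presents an explicit unbiased estimator for normal noise. Section \ref{sec:optimal} states the lower bounds and the main theorem, and Section \ref{sec:doe} describes the procedure behind it. Section \ref{sec:read} applies the result to read noise. Proofs are collected in Section \ref{sec:proofs}.

\section{Sensor noise model}\label{sec:model}

We consider one pixel. Its illuminated outputs are i.i.d.\ copies of $X$, and its dark outputs are i.i.d.\ copies of $Y$, independent of the former. Index $1$ refers to $X$ and index $2$ to $Y$. Thus $\sigma_1^2$ and $\sigma_2^2$ are the variances, and $Z_1$ and $Z_2$ are $X$ and $Y$ standardized to mean zero and variance one. We assume throughout that $\E X>\E Y$ and $\sigma_1>\sigma_2>0$. Table \ref{tab:symbols} defines the remaining quantities.

\begin{table}[htb]
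\centering
\caption{Symbols and their formulae.}\label{tab:symbols}
\begin{tabular}{cc|cc}
\hline
symbol&formula&symbol&formula\\ \hline
$\mu_P$&$\E X-\E Y$&$\zeta$&$\sigma_2^2/\sigma_1^2$\\
$\sigma_P^2$&$\sigma_1^2-\sigma_2^2$&$d$&$1-\zeta$\\
$g$&$\mu_P/\sigma_P^2$&$w_i$&$\Var\big(Z_i^2-Z_i/(g\sigma_i)\big)$\\
$\sD$&$g\sigma_2$&$t_i$&$\sigma_i^2\sqrt{w_i}$\\
$\Lambda$&$\log\log(16/d)>1$&$\mathcal R$&$\Lambda/d^2$\\ \hline
\end{tabular}
\end{table}

Write $\|Z\|_\psi=\inf\{b>0:\E e^{|Z|/b}\le2\}$.

\begin{definition}[Noise classes]
For $\kappa\ge2$, the class $\mathcal C_\kappa$ consists of the pairs of laws for which $\sD>1/\kappa$ and, for $i=1,2$, $\|Z_i\|_\psi<\kappa$ and $Z_i$ has a density with supremum less than $\kappa$. The class $\mathcal N_\kappa$ consists of the normal pairs with $\sD>1/\kappa$.
\end{definition}

In the Poisson--Gaussian model, $gY$ is normal with variance $\sD^2$, and $gX$ is the sum of a copy of $gY$ and an independent Poisson count of mean $\mu_{e\text{-}}$. The normal model of \cite{HHP} approximates it for large $\mu_{e\text{-}}$. As in the theory of \cite{HHP}, quantization is neglected.

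\begin{lemma}\label{lem:class}
\begin{enumerate}
\item[(i)] $\mathcal N_\kappa\subset\mathcal C_\kappa$. For normal pairs, $w_1=2+\zeta/\sD^2$ and $w_2=2+1/\sD^2$.
\item[(ii)] Every Poisson--Gaussian pair with $\sD\ge1$ and $\mu_{e\text{-}}>0$ lies in $\mathcal C_4$. For these pairs, $w_1=2+\zeta^2/\sD^2$ and $w_2=2+1/\sD^2$.
\item[(iii)] On $\mathcal C_\kappa$ we have $2w_-\le w_i\le w_+/2$, where $w_-=2^{-12}\kappa^{-4}$ and $w_+=100\kappa^4$.
\end{enumerate}
\end{lemma}

\section{Review of gain estimation theory}\label{sec:review}

\subsection{Estimator derivation}

Following \cite{HHP}, a bar denotes a sample mean and a hat denotes an unbiased sample variance. Put $\bar P=\bar X-\bar Y$ and $\hat P=\hat X-\hat Y$. The classical estimator is $\bar P/\hat P$. Its linearized relative error is $(\bar P/g-\hat P)/\sigma_P^2$, whose variance is $(t_1^2/n_1+t_2^2/n_2)/\sigma_P^4$ to first order. Minimizing $n_1+n_2$ while holding this equal to $\eps^2$ gives
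\begin{equation}\label{eq:Nstar}
n_i^*=\frac{t_i(t_1+t_2)}{\eps^2\sigma_P^4},\qquad
N^*=n_1^*+n_2^*=\frac{(\sqrt{w_1}+\zeta\sqrt{w_2})^2}{\eps^2(1-\zeta)^2}.
\end{equation}
For normal noise, the Cauchy--Schwarz inequality gives $N^*\le2(1+a)(1+\zeta)^2/(\eps d)^2$. The right side is the leading cost of (\ref{eq:hhpn}) after it is scaled up to remove the factor $\sqrt{1+a}$ in (\ref{eq:hhp}).

\subsection{Historical developments}

First-order uncertainty formulae go back to Beecken and Fossum \cite{BF} and Janesick \cite{janesick}. Hendrickson showed that under normal noise $\bar P/\hat P$ has no moments \cite{H17}, and that with fixed sample sizes no estimator is unbiased with finite variance for all parameter values \cite{H21}. The latter paper estimates a truncation of the series $\sigma_P^{-2}=\sigma_1^{-2}(1+\zeta+\zeta^2+\cdots)$, which leaves a bias. More recent work improves on photon transfer at low read noise by maximizing the Poisson--Gaussian likelihood \cite{PCHEM}. Its simulations still choose sample sizes by a variant of (\ref{eq:hhpn}), and it gives no finite-sample guarantee.

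Random sample sizes are a classical way to remove bias. For binary data, inverse sampling \cite{haldane} leads to unbiased estimators with guaranteed relative accuracy \cite{huber,mendo}. For general data, one can truncate a series at random \cite{mcleish,RG,BCG}. Moka, Kroese, and Juneja \cite{MKJ} analyze this method for the reciprocal mean of a nonnegative variable. It is asymptotically efficient with ideal tuning, while their data-driven version uses a known bound on the mean and loses a constant factor. Chopin, Crucinio, and Singh \cite{CCS} tune such estimators with a pilot run, and point out that finite variance then cannot be guaranteed.

Our main procedure uses random truncation for a rough starting value only. It also draws on two-stage sampling \cite{stein}, cross-fitting \cite{DML}, and stopping on a geometric grid with an iterated-logarithm margin \cite{mnih}. The goal of a bounded excess cost comes from second-order sequential analysis \cite{woodroofe}.

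\subsection{Further developments}

Under normal noise the whole geometric series can be estimated. The contrasts
\[
X_k'=\sqrt{k/(k+1)}\,(X_{k+1}-\bar X_k),\qquad k\ge1,
\]
where $\bar X_k$ is the mean of the first $k$ frames, are i.i.d.\ $\mathcal N(0,\sigma_1^2)$. Define $Y_k'$ likewise. The partial sums of $(X_{2k-1}'^2+X_{2k}'^2)/2$ are then the points of a Poisson process of rate $\sigma_1^{-2}$.

\begin{algorithm}[Branching estimator]\label{alg:branch}
Choose $h>0$ and $z>0$, and capture frames only as they are needed.
\begin{enumerate}
\item Let $M_0$ be the number of points in $(0,h]$.
\item While $M_j>0$, compute the mean square $V_j$ of the next $\lceil2zM_j\rceil$ dark contrasts. Let $M_{j+1}$ be the number of points in the next adjacent interval, of length $M_jV_j$.
\item Put $M=\sum_jM_j$. Return $G=\bar PM/h$, where $\bar P$ uses all $N_1=2M+3$ illuminated frames and $N_2=1+\sum_j\lceil2zM_j\rceil$ dark frames.
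\end{enumerate}
\end{algorithm}

The count $M_j/h$ is unbiased for the term $\zeta^j/\sigma_1^2$ of the series. The construction is modeled on Kendall's branching description of the busy period of a queue \cite{kendall}, with $\zeta$ as the traffic intensity.

\begin{theorem}\label{thm:branch}
For every normal pair and all $h,z>0$, Algorithm \ref{alg:branch} stops almost surely and $\E G=g$. With $m=2h/\sigma_P^2$ and $N=N_1+N_2$,
\[
\ACV^2G\le\frac1{\sigma_P^4}\Big(\frac{t_1^2}{m}+\frac{t_2^2}{zm}\Big),\qquad
\E N\le(1+z)m+4+\sum_{j\ge0}\min\{1,h\zeta^j/\sigma_1^2\}.
\]
In particular, the tuning $h=\sigma_P^2n_1^*/2$, $z=t_2/t_1$ gives $\ACV G\le\eps$ and $(1+z)m=N^*$.
\end{theorem}

The first-order variance formula has thus become a rigorous upper bound. At the parameters reported in \cite{HHP}, namely $\eps=0.05$, $\sD=13.853$, and $\mu_{e\text{-}}=350.03$, we have $N^*\approx3521$. With the stated tuning, the theorem gives $\E N<N^*+12$. Like (\ref{eq:hhpn}), this tuning depends on unknown parameters. A wrong guess affects the variance and the cost, but introduces no bias.

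\section{Optimal sample sizes for sequential conversion gain estimation}\label{sec:optimal}

We now ask for a guarantee that needs no guess.

\begin{definition}[Exact procedures]
A \emph{procedure} decides at each step, from past data and independent randomization, whether to capture an illuminated frame, capture a dark frame, or stop and report a real number $G$. Let $N$ be the total number of frames. For $0<\eps<1$, the procedure is \emph{$\eps$-exact} on a class if, for every pair in that class, $N<\infty$ almost surely, $\E G=g$, and $\ACV G=\sqrt{\Var G}/g\le\eps$.
\end{definition}

The first lower bound is a form of Wolfowitz's sequential information inequality \cite{wolfowitz}. We include a proof that imposes no regularity conditions on the procedure.

\begin{theorem}\label{thm:info}
A procedure that is $\eps$-exact on $\mathcal N_\kappa$, or on $\mathcal C_\kappa$, satisfies $\E N\ge N^*$ at every pair of that class.
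\end{theorem}

Both (\ref{eq:hhpn}) and $N^*$ grow like $(1-\zeta)^{-2}$ as the illumination fades. This rate cannot be attained when $\zeta$ is unknown, even by a biased estimator. The obstruction is the one Farrell found for sequential tests \cite{farrell}; see \cite{ARR} for recent extensions.

\begin{theorem}\label{thm:lil}
Let $0<\eps<1$. Suppose a procedure stops almost surely and satisfies $\E(G/g-1)^2\le\eps^2$ throughout $\mathcal N_\kappa$. Then for each $\sigma>1/\kappa$ there are normal pairs with $\sD=\sigma$ and $\zeta\to1^-$ along which
\[
\limsup\frac{\E N}{\mathcal R}\ge\frac{16(1-\eps^2)}{1+2\sigma^2}.
\]
No procedure satisfies the same requirements for all normal pairs with $\sD>0$.
\end{theorem}

The last assertion shows that some lower bound on the dark noise is necessary. Our main result matches both theorems with a single procedure.

\begin{theorem}\label{thm:main}
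For every $\kappa\ge2$ there is a constant $C$ with the following property. For every $\eps\in(0,1)$, Algorithm \ref{alg:main} below, which depends only on $\eps$ and $\kappa$, satisfies
\[
\E G=g,\qquad\ACV G\le\eps,\qquad
\E N\le N^*+\frac{C}{(1-\zeta)^2}\log\log\frac{16}{1-\zeta}
\]
at every pair in $\mathcal C_\kappa$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\mathcal M$ be $\mathcal N_\kappa$ or $\mathcal C_\kappa$. For every $\eps\in(0,1/2]$,
\[
4\le\inf\ \sup_{\mathcal M}\frac{\E N-N^*}{\mathcal R}\le C,
\]
where the infimum is over all procedures that are $\eps$-exact on $\mathcal M$.
\end{corollary}

By Lemma \ref{lem:class}(iii), the relative excess in Theorem \ref{thm:main} is $\mathcal O(\eps^2\Lambda)$, uniformly in the illumination. The theorem applies to the Poisson--Gaussian model itself, including arbitrarily small $\mu_{e\text{-}}$. There, $N^*$ is a lower bound for procedures that are exact on all of $\mathcal C_\kappa$. A procedure that relies on the exact Poisson--Gaussian form may use fewer frames; compare \cite{PCHEM}.

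\section{Design and control of experiment}\label{sec:doe}

A \emph{stream} is a sequence of illuminated frames together with a sequence of dark frames. Different streams consist of different frames, and a frame is captured only when it is first needed. From here on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm and $x_+=\max\{x,0\}$.

\subsection{Design of experiment}

For an accuracy $\eta>0$, define
\[
\pi_i=\frac{t_i}{t_1+t_2},\qquad\nu_i=\frac{t_i(t_1+t_2)}{\eta^2\sigma_P^4},\qquad u_i=\frac{\eta}{\sqrt{\pi_i}}.
\]
A pilot run estimates $\sigma_P^{-2}$ and the sample sizes $\nu_i$. It tries increasing guesses $z_j$ for $\zeta$ until the measured ratio falls below the guess. Put $n_0=300$ and $\lambda=w_-/(128\eta^2)$, and for integers $j$ let
\[
z_j=\frac{2^j}{1+2^j},\quad d_j=1-z_j,\quad\lambda_j=\lambda+A\log(1+j_+),\quad
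m_{1j}=\Big\lceil\frac{\lambda_j}{d_j^2}\Big\rceil,\quad m_{2j}=\Big\lceil\frac{\lambda_jz_j}{d_j^2}\Big\rceil.
\]
The constant $A=A(\kappa)$ is fixed in the proof of Lemma \ref{lem:scout}. We always take $\eta$ small enough that $\lambda\ge2n_0$. Let $j_0<0$ be the least integer with $\lambda2^{j_0}\ge n_0$.

\begin{algorithm}[Pilot with accuracy $\eta$, on one stream]\label{alg:pilot}\leavevmode
\begin{enumerate}
\item For $j=j_0,j_0+1,\dots$, compute $\tilde\zeta_j=\hat Y/\hat X$ from the first $m_{1j}$ odd-numbered illuminated frames and the first $m_{2j}$ odd-numbered dark frames. Let $J$ be the first $j$ with $\tilde\zeta_j\le z_j$.
\item From the first $m_{1J}$ and $m_{2J}$ even-numbered frames, compute $\bar P$, $\hat P$, $\hat X$, and $\hat Y$. Put $r=1/\max\{\hat P,\,d_J\hat X/16\}$.
\item Let $\tilde t_1^{\,2}$ be the empirical variance, with divisor $m_{1J}$, of $(X-\bar X)^2-(X-\bar X)\hat P/\bar P$ over the illuminated frames of step 2, clipped to $[w_-\hat X^2,w_+\hat X^2]$. Define $\tilde t_2^{\,2}$ in the same way from the dark frames.
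\item Return $r$ and $\tilde\nu_i=r^2\tilde t_i(\tilde t_1+\tilde t_2)/\eta^2$.
\end{enumerate}
\end{algorithm}

The pilot reads at most the first $\tau_i=2m_{iJ}$ frames of type $i$.

\begin{lemma}\label{lem:pilot}
Put $\rho=r\sigma_P^2$ and $S_i=\tilde t_i/t_i$. On $\mathcal C_\kappa$ the pilot stops almost surely, and
\begin{enumerate}
\item[(i)] $\|\rho-1\|_{16}\le C\eta$ and $|\E\rho-1|\le C\eta^2$;
\item[(ii)] $\|S_i-1\|_{16}\le Cu_i$, $|\E S_i-1|\le Cu_i^2$, and $\|S_i\|_{16}+\|1/S_i\|_{16}\le C$;
\item[(iii)] $\E(\tau_i-\nu_i/2)_+\le C\mathcal R$.
\end{enumerate}
\end{lemma}

\subsection{Control of experiment}

Given the output of a pilot and a different stream, an \emph{update} replaces an estimate $\gamma$ by
\begin{equation}\label{eq:update}
\gamma+r(\bar P-\gamma\hat P).
\end{equation}
Let $\ell=\lceil2/w_-\rceil$. A \emph{full} update computes $\bar P$ and $\hat P$ from the first $\lceil\tilde\nu_i\rceil+\ell$ frames of type $i$ in that stream. A \emph{short} update uses the first $\lceil\tilde\nu_i/4\rceil+\ell$.

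If $\gamma$ is unbiased and independent of both the pilot and the stream, then (\ref{eq:update}) is unbiased, however poor the pilot may be. We therefore build a cheap unbiased seed and sharpen it by two updates. Arranging four streams in a cycle allows the pilot frames to be used again in the final estimate. The constants $\eta_0$ and $C_2$ below depend only on $\kappa$ and are fixed in the proof of Theorem \ref{thm:main}.

\begin{algorithm}[Exact measurement]\label{alg:main}\leavevmode
\begin{enumerate}
\item Draw $L\ge0$ with $\Pb(L\ge k)=2^{-k}$. For $k=0,\dots,L$, run a pilot of accuracy $\eta_0$ on a fresh stream to obtain $r_k$. Compute $\bar P_k$ and $\hat P_k$ on another fresh stream, with the sample sizes of a full update. Put
\[
G_{\mathrm{seed}}=\sum_{k=0}^L2^kr_k\bar P_k\prod_{l<k}(1-r_l\hat P_l).
\]
\item Define $\eta$ by $\eta^{-2}=(2\eps)^{-2}+C_2$. Run a pilot of accuracy $\eta$ on each of four fresh streams, indexed by $s$ modulo $4$.
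\item For each $s$, use pilot $s$ to apply to $G_{\mathrm{seed}}$ a short update on stream $s+2$ and then a full update on stream $s+1$. Call the result $G_s$.
\item Return $G=\frac14\sum_sG_s$.
\end{enumerate}
\end{algorithm}

\section{Application: read noise estimation}\label{sec:read}

As in \cite{HHP}, take $n_3\ge2$ further independent frames at zero exposure, and assume they are normal with standard deviation $\sigma_R$. Let $\breve\sigma_R$ be their sample standard deviation multiplied by $\sqrt\alpha\,\Gamma(\alpha)/\Gamma(\alpha+1/2)$, where $\alpha=(n_3-1)/2$.

\begin{corollary}\label{cor:read}
On $\mathcal C_\kappa$, with $G$ from Algorithm \ref{alg:main}, the product $G\breve\sigma_R$ is unbiased for the read noise $g\sigma_R$, and $\ACV^2(G\breve\sigma_R)\le\eps^2+(1+\eps^2)/(n_3-1)$.
\end{corollary}

\section{Conclusions}

Sequential sampling removes the bias of gain measurement and turns an approximate statement about pseudomoments into a guarantee on the true variance. On $\mathcal C_\kappa$, the price of exactness and of not knowing the parameters is an additive number of frames that does not grow as $\eps\to0$. Its worst-case order in $\zeta$ is optimal.

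We have not evaluated the constants in Algorithm \ref{alg:main}, and those supplied by the proof are large. At ordinary values of $\eps$, Algorithm \ref{alg:branch} is the more practical method, although its guarantees assume normal noise. All results concern one pixel and unquantized output, and no experiment is reported here.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:class}]
Put $b_i=1/(g\sigma_i)$, so that $b_1^2=\zeta/\sD^2$, $b_2^2=1/\sD^2$, and $w_i=\E Z_i^4-1-2b_i\E Z_i^3+b_i^2$. For a standard normal $Z$ we have $\E e^{2|Z|/3}<2$, and the density is below $0.4$. This gives (i).

For (ii), write $\mu=\mu_{e\text{-}}$ and $s^2=\mu+\sD^2\ge1$. Then $\E Z_1^3=\mu/s^3$, $\E Z_1^4=3+\mu/s^4$, and $b_1=1/s$, which gives $w_1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\E e^{\pm Z_1}\le e$. Hence $\E e^{|Z_1|/3}\le(2e)^{1/3}<2$. The density of $gX$ is at most $0.4/\sD$. It is also at most $1.4/\sqrt\mu$, because Poisson probabilities are at most $\mu^{-1/2}$ and the integer translates of the dark density sum to at most $1.4$. As $s\le\sD+\sqrt\mu$, the density of $Z_1$ is at most $1.8$.

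For (iii), $b_i<\kappa$ and $\E Z_i^4\le24\kappa^4$, so $w_i\le50\kappa^4$. Also $w_i=\Var\big((Z_i-b_i/2)^2\big)$. For any real $v$, the set $\{y:|y^2-v|\le u\}$ has length at most $2\sqrt{2u}$. With $u=1/(32\kappa^2)$, the variable $(Z_i-b_i/2)^2$ is therefore within $u$ of its mean with probability at most $1/2$. Thus $w_i\ge u^2/2=2w_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:branch}]
Set $M_j=0$ after the algorithm stops. The count $M_0$ is Poisson with mean $h/\sigma_1^2$. Given $M_0,\dots,M_j$ with $M_j>0$, the count $M_{j+1}$ is mixed Poisson with random mean $M_jV_j/\sigma_1^2$. Its conditional mean is $\zeta M_j$, and its conditional variance is
\[
\zeta M_j+\frac{2\zeta^2M_j^2}{\lceil2zM_j\rceil}\le(\zeta+\zeta^2/z)M_j.
\]
Hence $\E M_j=h\zeta^j/\sigma_1^2$ and $\E M=h/\sigma_P^2=m/2$. In particular, the algorithm stops. In the identity $dM=M_0+\sum_j(M_{j+1}-\zeta M_j)$, the terms of the sum are martingale differences. Since $\Var M_0=d\,\E M$, we get $d^2\Var M\le(1+\zeta^2/z)\E M$, that is,
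\[
\ACV^2M\le\frac{2\sigma_1^4+2\sigma_2^4/z}{m\sigma_P^4}.
\]

The event $\{N_1=n_1,N_2=n_2\}$ is determined by the first $n_1-1$ illuminated and $n_2-1$ dark contrasts. These are independent of $(\bar X_{n_1},\bar Y_{n_2})$. Given $(N_1,N_2)$, which determines $M$, the variable $\bar P$ therefore has mean $\mu_P$ and variance $\sigma_1^2/N_1+\sigma_2^2/N_2$. Thus $\E G=g$. Using $N_1\ge2M$ and $N_2\ge2zM$,
\[
\Var G\le g^2\ACV^2M+\frac{\E M}{2h^2}\Big(\sigma_1^2+\frac{\sigma_2^2}z\Big)
=g^2\ACV^2M+\frac{\sigma_1^2+\sigma_2^2/z}{m\sigma_P^4}.
\]
As $t_i^2=2\sigma_i^4+\sigma_i^2/g^2$, this is the variance bound. The bound on $\E N$ follows from $\lceil2zM_j\rceil\le2zM_j+\mathbf 1\{M_j>0\}$ and $\Pb(M_j>0)\le\min\{1,\E M_j\}$.
\end{proof}

Both lower bounds use a change of measure. Let $\theta$ and $\theta'$ be pairs whose corresponding laws are equivalent, with finite Kullback--Leibler divergences $K_1$ and $K_2$ from $\theta$ to $\theta'$. Suppose $\E_\theta N<\infty$, and let $\mathcal L$ be the log-likelihood ratio of the captured frames. Wald's identity gives $\E_\theta\mathcal L\le\max\{K_1,K_2\}\,\E_\theta N$. For an integrable function $f$ of the outcome, Jensen's inequality gives $\E_\theta(f-\mathcal L)\le\log\E_\theta e^{f-\mathcal L}$. Therefore
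\begin{equation}\label{eq:com}
\E_\theta f\le\max\{K_1,K_2\}\,\E_\theta N+\log\E_{\theta'}[e^f;N<\infty].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Fix a pair $\theta$ with $\E N<\infty$. Put $\psi_i=\sigma_iZ_i/g-\sigma_i^2(Z_i^2-1)$, which has mean zero and variance $t_i^2$. Let $\theta_x$ be obtained by tilting the $i$th law by a factor proportional to $e^{x\chi_i}$, where $\chi_i$ has mean zero and variance one.

In $\mathcal N_\kappa$, take $\chi_1=\psi_1/t_1$ and $\chi_2=-\psi_2/t_2$. The tilted laws are normal for small $x$. In $\mathcal C_\kappa$, take bounded $L^2$ approximations of these functions. The densities then change by a factor $1+\mathcal O(x)$, and the means and variances change by $\mathcal O(x)$, so the strict inequalities defining the class persist.

In both cases $K_i=x^2/2+o(x^2)$. Differentiating the means and variances gives
\[
g_x/g-1=bx+o(x),\qquad b=(\E\psi_1\chi_1-\E\psi_2\chi_2)/\sigma_P^2,
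\]
and $b$ equals, or is arbitrarily close to, $(t_1+t_2)/\sigma_P^2$.

Put $y=-bx\eps^{-2}(G/g-1)$ and $f=\log(1+y+y^2/2)$. Then $|f-y|$ is at most a constant times $\min\{|y|^3,y^2\}$. Since $\E_\theta y=0$, dominated convergence gives $\E_\theta f=o(x^2)$. Exactness at $\theta_x$ gives
\[
\log\E_{\theta_x}e^f\le\E_{\theta_x}(y+y^2/2)\le-\frac{b^2x^2}{2\eps^2}+o(x^2).
\]
Dividing (\ref{eq:com}) by $x^2/2$ and letting $x\to0$ yields $\E N\ge b^2/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lil}]
For $0<x<1$, let $\theta_x$ be the pair
\[
X\sim\mathcal N(xg_x,1+x),\qquad Y\sim\mathcal N(-xg_x,1-x),\qquad g_x=\sigma/\sqrt{1-x}.
\]
It has gain $g_x$, dark noise $\sigma$, and $d=2x/(1+x)$. Let $\Pb_0$ be the law under which all frames are standard normal. The divergences from $\theta_x$ to this pair are $K_i\sim(1+2\sigma^2)d^2/16$ as $x\to0$.

On $\{N<\infty\}$ the likelihood ratio of $\theta_x$ to $\Pb_0$ tends to one. Fatou's lemma gives
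\begin{equation}\label{eq:fatou}
\E_0[(G/\sigma-1)^2;N<\infty]\le\eps^2\qquad\text{for every }\sigma>1/\kappa.
\end{equation}
Letting $\sigma\to\infty$ shows that $\Pb_0(N<\infty)\le\eps^2$.

Now fix $\sigma$ and take $x_k=(k!)^{-2}$, so that $\Lambda\sim\log k$. We may assume that $\E N/\mathcal R$ is bounded along $\theta_{x_k}$. The events $\mathcal A_k=\{x_k^{-2}/k<N\le kx_k^{-2}\}$ are disjoint, so $\Pb_0(\mathcal A_k)\le1/k$ for infinitely many $k$.

Under $\theta_{x_k}$, Markov's inequality gives $\Pb(N>kx_k^{-2})\to0$. Pinsker's inequality, applied to the first $\lfloor x_k^{-2}/k\rfloor$ frames of each type, gives $\Pb(N\le x_k^{-2}/k)\le\eps^2+o(1)$. Thus $\mathcal A_k$ has probability at least $1-\eps^2-o(1)$. Applying (\ref{eq:com}) to $f=\mathbf 1_{\mathcal A_k}\log k$ gives, for infinitely many $k$,
\[
(1-\eps^2-o(1))\log k\le\max\{K_1,K_2\}\,\E N+\log2.
\]
This proves the first assertion.

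If (\ref{eq:fatou}) held for all $\sigma>0$, letting $\sigma\to0$ would force $G=0$ on $\{N<\infty\}$ almost surely under $\Pb_0$. By absolute continuity the same would hold under each normal pair. This would give $\E(G/g-1)^2=1>\eps^2$.
\end{proof}

The remaining proofs concern pairs in $\mathcal C_\kappa$. By Lemma \ref{lem:class}(iii),
\begin{equation}\label{eq:scales}
\pi_1\ge c,\qquad c\zeta\le\pi_2\le C\zeta,\qquad c\,d^{-2}\le\nu_iu_i^2=\frac{(t_1+t_2)^2}{\sigma_P^4}\le Cd^{-2}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $\hat Z_n$ be the sample variance of $n\ge n_0$ copies of $Z=Z_i$. Then $\|\hat Z_n-1\|_{128}\le Cn^{-1/2}$ and $\|1/\hat Z_n\|_{128}\le C$. For $0<x\le1$,
\[
\Pb(|\hat Z_n-1|\ge x)\le Ce^{-cnx^2}+Cn^{-16}x^{-17}.
\]
\end{lemma}

\begin{proof}
Each moment of $Z$ is bounded in terms of $\kappa$, so the first bound follows from the Marcinkiewicz--Zygmund inequality.

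If $\hat Z_{n_0}\le x$, then all $n_0$ observations lie within $\sqrt{2n_0x}$ of the first. By the density bound, this has probability at most $Cx^{299/2}$. This proves the second bound for $n=n_0$. For larger $n$, $\hat Z_n$ is the average of the sample variances of all subsamples of size $n_0$, and Jensen's inequality applies.

The third bound is trivial if $nx<8$. Otherwise $|\hat Z_n-1|\ge x$ implies $|\overline{Z^2}-1|\ge x/4$ or $|\bar Z|\ge x/2$. Apply to both events the Fuk--Nagaev inequality \cite{nagaev}: for i.i.d.\ centered $\xi_k$ and $y>0$,
\[
\Pb\Big(\Big|\sum_{k\le n}\xi_k\Big|\ge y\Big)\le C_0\,n\,\E|\xi_1|^{17}y^{-17}+2\exp\Big(-\frac{c_0y^2}{n\E\xi_1^2}\Big),
\]
with absolute constants $c_0,C_0>0$.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $q\ge2$ be fixed and $u>0$. Suppose a random vector $\mathbf e$ of fixed dimension, an event $\mathcal G$, and a random variable $T$ satisfy
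\[
|\E\mathbf e|\le Cu^2,\qquad\|\mathbf e\|_{2q}\le Cu,\qquad\Pb(\mathcal G^c)\le Cu^{2q},\qquad\|T\|_{2q}\le C.
\]
Suppose $T=\varphi(\mathbf e)$ on $\mathcal G\cap\{|\mathbf e|\le c\}$, where $\varphi(0)=1$ and the first two derivatives of $\varphi$ are bounded by $C$ on the ball of radius $c$. Then, with a new constant, $\|T-1\|_q\le Cu$ and $|\E T-1|\le Cu^2$.
\end{lemma}

\begin{proof}
We may assume $u\le1$. The event $\mathcal E=\mathcal G\cap\{|\mathbf e|\le c\}$ has $\Pb(\mathcal E^c)\le Cu^{2q}$. On $\mathcal E$, we have $|T-1|\le C|\mathbf e|$ and $|T-1-\nabla\varphi(0)\cdot\mathbf e|\le C|\mathbf e|^2$. Off $\mathcal E$, H\"older's inequality gives $\|(T-1)\mathbf 1_{\mathcal E^c}\|_q\le Cu$ and $\E[|T-1|+|\mathbf e|;\mathcal E^c]\le Cu^q\le Cu^2$. Adding the two contributions proves both claims.
\end{proof}

\begin{lemma}\label{lem:scout}
For a suitable $A=A(\kappa)$, step 1 of Algorithm \ref{alg:pilot} stops almost surely, and
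\[
\Pb(d_J>4d)\le C\eta^{32},\qquad\|d/d_J\|_{32}\le C,\qquad\|\zeta/z_J\|_{16}\le C,\qquad\E(\tau_i-\nu_i/2)_+\le C\mathcal R.
\]
\end{lemma}

\begin{proof}
Let $k$ be the integer with $z_{k-1}<\zeta\le z_k$. Consecutive values of $z_j$, and of $d_j$, differ by a factor of at most two. Hence $d_k\le d\le2d_k$ and $d\le2d_{k_+}$. For $j\ge j_0$ we have $m_{1j}\ge m_{2j}\ge n_0$ and $\lambda z_j\ge1$. Lemma \ref{lem:var} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ratio}
\|\tilde\zeta_j/\zeta-1\|_{64}+\|\zeta/\tilde\zeta_j-1\|_{64}\le Cm_{2j}^{-1/2},\qquad
m_{2j}\ge\frac{\lambda_jz_j}{d_j^2}=\frac{\lambda_j4^j}{z_j}.
\end{equation}
We also use $z_j/z_l-1=(2^{j-l}-1)d_j\ge2^{j-l-1}d_j$ for $l<j$.

\emph{Late stopping.} If $j>k$ and $j\ge j_0$, then $J>j$ implies $\tilde\zeta_j/\zeta-1\ge2^{j-k-1}d_j$. By (\ref{eq:ratio}) and Markov's inequality,
\begin{equation}\label{eq:late}
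\Pb(J>j)\le C(4^{j-k}\lambda z_j)^{-32}.
\end{equation}
Thus $J<\infty$ almost surely, and $\Pb(J>k_++l)\le C2^{-64l}$ for $l\ge1$. Since $d/d_J\le2^{1+(J-k_+)_+}$, we obtain $\|d/d_J\|_{32}\le C$.

\emph{Early stopping.} If $j_0\le j\le k-2$, then $J=j$ implies
\begin{equation}\label{eq:gap}
\zeta/\tilde\zeta_j-1\ge z_{k-1}/z_j-1\ge2^{-j-1}z_{k-1}\ge2^{-j-2}\zeta.
\end{equation}
By (\ref{eq:ratio}),
\begin{equation}\label{eq:early}
\Pb(J=j)\le C(\lambda\zeta^2/z_j)^{-32}\le C(z_j/\zeta)^{64}.
\end{equation}
We have $\zeta/z_J\le2$ when $J\ge\min\{k-1,0\}$. For smaller $j$, the ratio $z_j/\zeta$ is below one and decreases geometrically as $j$ decreases. So (\ref{eq:early}) gives $\|\zeta/z_J\|_{16}\le C$.

The event $d_J>4d$ requires $\zeta>3/4$ and $J\le k-2$. By the first inequality in (\ref{eq:early}), the indices $j<0$ contribute at most $C\lambda^{-32}$ to its probability. For $0\le j\le k-2$, (\ref{eq:gap}) forces one of the two sample variances to have relative error at least $2^{-j-5}$. Both sample sizes are at least $\lambda_j4^j$, so Lemma \ref{lem:var} gives
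\[
\Pb(J=j)\le Ce^{-c_1\lambda_j}+C\lambda^{-16}2^{-15j},
\]
with $c_1$ depending only on $\kappa$. Choose $A=2/c_1$. Then $e^{-c_1\lambda_j}=e^{-c_1\lambda}(1+j)^{-2}$, and summing gives $\Pb(d_J>4d)\le C\lambda^{-16}\le C\eta^{32}$.

\emph{Cost.} Put $j_1=k_++1$ and $j_2=\max\{k+1,j_0\}\le j_1$. Since $2^{k_+}\le2/d$, we have $\lambda_{j_1}\le\lambda+C\Lambda$. Also $d_{j_1}\ge d/4$, $d_{k+1}\ge d/4$, $z_{k+1}\le4\zeta$, and $m_{2j_0}\le4n_0+1$. Hence
\[
m_{ij_i}\le64\lambda\zeta^{i-1}d^{-2}+C\mathcal R\le\nu_i/4+C\mathcal R,
\]
where the last step uses $\nu_i\ge2w_-\zeta^{i-1}/(\eta d)^2$. As $m_{ij}$ is nondecreasing in $j$, this handles the event $J\le j_i$.

On $J>j_i$ we have $J>j_2$ and $m_{iJ}\le2m_{2J}$. For $j\ge j_2$, the bounds $1/d_j\le2^{j-k+1}/d$ and $\lambda_{j+1}\le C\lambda(j-k)\Lambda$ give $m_{2,j+1}\le C(j-k)4^{j-k}\lambda z_j\mathcal R$. By (\ref{eq:late}) and $\lambda z_j\ge1$,
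\[
\E[m_{2J};J>j_2]\le\sum_{j\ge j_2}m_{2,j+1}\Pb(J>j)\le C\mathcal R\sum_{l\ge1}l\,4^{-31l}\le C\mathcal R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Part (iii) is contained in Lemma \ref{lem:scout}. The even-numbered frames are independent of $J$. We have $\rho\le16(d/d_J)(\sigma_1^2/\hat X)$. Because of the clipping, $S_1$ and $S_2$ lie within constant factors of $\hat X/\sigma_1^2$ and $\hat Y/\sigma_2^2$. Lemmas \ref{lem:var} and \ref{lem:scout} therefore bound the $L^{32}$ norms of $\rho$, $S_i$, and $1/S_i$ by $C$.

Let $\mathcal G=\{d_J\le4d\}$. On $\mathcal G$,
\[
m_{1J}^{-1/2}\le C\eta d,\qquad\sqrt\zeta\,m_{2J}^{-1/2}\le C\eta d\sqrt{\zeta/z_J}.
\]
Consider the errors
\[
e_0=\hat P/\sigma_P^2-1,\qquad e_0'=\bar P/\mu_P-1,\qquad
\mathbf e_i=\big(\hat Z_i-1,\ (\overline{Z_i^p}-\E Z_i^p)_{1\le p\le4}\big),
\]
computed from the frames of step 2 and set to zero outside $\mathcal G$. They have mean zero given $J$. Recall that $\sigma_P^2=d\sigma_1^2$ and $\mu_P=gd\sigma_1^2\ge d\sigma_1/\kappa$. By the Marcinkiewicz--Zygmund inequality, the conditional $L^{32}$ norms of $e_0$, $e_0'$, $\mathbf e_1$, and $\sqrt\zeta\,\mathbf e_2$ are at most $C\eta(1+\sqrt{\zeta/z_J})$. By Lemma \ref{lem:scout}, their unconditional $L^{32}$ norms are at most $C\eta$. In particular, $\|\mathbf e_i\|_{32}\le Cu_i$ by (\ref{eq:scales}).

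On $\mathcal G$, if $|e_0|\le1/2$ and $\hat X\le3\sigma_1^2/2$, then $d_J\hat X/16\le3\sigma_P^2/8<\hat P$. In that case $\rho=1/(1+e_0)$. Lemma \ref{lem:delta}, with $q=16$, $u=\eta$, and $\mathbf e=(e_0,\mathbf e_1)$, gives (i).

Before clipping, $\tilde t_i^{\,2}/\sigma_i^4$ is on $\mathcal G$ a fixed polynomial in the four empirical moments of $Z_i$ and in $(1+e_0)/\big((1+e_0')g\sigma_i\big)$. It equals $w_i$ when the errors vanish. The true moments and $1/(g\sigma_i)$ are bounded, and $2w_-\le w_i\le w_+/2$. So for $|(e_0,e_0',\mathbf e_i)|\le c$ the clipping is inactive, and $S_i$ is a function of these errors with bounded derivatives. Lemma \ref{lem:delta}, with $q=16$ and $u=u_i\ge\eta$, gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the estimated sample sizes.} Put $S=\pi_1S_1+\pi_2S_2$. By Lemma \ref{lem:pilot} and $\pi_1\ge c$, we have $\|S-1\|_{16}\le C\eta$, $|\E S-1|\le C\eta^2$, and $\|S\|_{16}+\|1/S\|_{16}\le C$. Moreover $\tilde\nu_i=\nu_i\rho^2S_iS$.

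Apply Lemma \ref{lem:delta}, with $q=2$, $u=u_i$, and $\mathbf e=(\rho-1,S_i-1,S-1)$, to $\rho^2S_iS$ and to $1/(S_iS)$. With (\ref{eq:scales}), the first application gives
\begin{equation}\label{eq:nu}
\E\tilde\nu_i\le\nu_i+Cd^{-2},\qquad\E(\tilde\nu_i-\nu_i)^2/\nu_i\le Cd^{-2}.
\end{equation}
Since $\pi_iu_i^2=\eta^2$, the second gives
\begin{equation}\label{eq:V}
\E V\le\eta^2+C\eta^4,\qquad\|V\|_2\le C\eta^2,\qquad\text{where }V=\eta^2\sum_i\frac{\pi_i}{S_iS}.
\end{equation}

\emph{Step 2: one update.} An update maps the relative error $\delta=\gamma/g-1$ to $\xi+\beta\delta$, where
\[
\xi=r(\bar P/g-\hat P),\qquad\beta=1-r\hat P.
\]
For a sample of fixed size $n>\ell$, the standard moment formulae give
\begin{equation}\label{eq:exactvar}
\Var(\bar X/g-\hat X)=\frac{t_1^2}n+\frac{2\sigma_1^4}{n(n-1)}\in\Big[\frac{t_1^2}n,\frac{t_1^2}{n-\ell}\Big],
\end{equation}
because $w_1\ell\ge2$. Also $\Var\hat X\le Ct_1^2/n$. The same bounds hold for $Y$.

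Condition on the pilot, and put $U=(\rho-1)^2+V$. Since $r^2\sum_it_i^2/\tilde\nu_i=V$, a full update satisfies
\begin{equation}\label{eq:cond}
\E\xi=0,\qquad\E\xi^2\le V,\qquad\E\beta=1-\rho,\qquad\E\beta^2\le CU.
\end{equation}
A short update satisfies the same relations with $4V$ in place of $V$. Unconditionally, $\|U\|_2\le C\eta^2$.

\emph{Step 3: the seed.} Fix $\eta_0$ so small that $\lambda\ge2n_0$ and that a full update of accuracy $\eta_0$ has $\E\beta^2\le1/4$ throughout $\mathcal C_\kappa$. The pairs $(r_k\bar P_k,\,1-r_k\hat P_k)$ are i.i.d.\ copies of $\big(g(\xi+1-\beta),\beta\big)$ and are independent of $L$.

The $k$th term of $G_{\mathrm{seed}}$, including the indicator of $L\ge k$, has $L^2$ norm at most $Cg\,2^{k/2}2^{-k}$. Its mean is $g(1-\E\beta)(\E\beta)^k$. The series therefore converges in $L^2$, and $\delta_0=G_{\mathrm{seed}}/g-1$ satisfies
\[
\E\delta_0=0,\qquad\E\delta_0^2\le C.
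\]
The expected number of terms is two. By Lemma \ref{lem:pilot}(iii) and (\ref{eq:nu}), the seed uses at most $C\mathcal R$ frames on average.

\emph{Step 4: bias and variance.} Let $\eta\le\eta_0$. Write $(\xi_s,\beta_s)$ for the full update of pilot $s$ on stream $s+1$, and $(\xi_s^\circ,\beta_s^\circ)$ for its short update on stream $s+2$. Then
\[
G_s/g-1=\xi_s+Q_s+Q_s',\qquad Q_s=\beta_s\xi_s^\circ,\qquad Q_s'=\beta_s\beta_s^\circ\delta_0.
\]
Given stream $s$, the two updates and $\delta_0$ are independent. By (\ref{eq:cond}), all three terms have mean zero, so $\E G=g$. Furthermore,
\begin{equation}\label{eq:terms}
\E\xi_s^2\le\eta^2+C\eta^4,\qquad\E Q_s^2+\E Q_s'^2\le C\E U^2\le C\eta^4.
\end{equation}

It remains to bound the cross terms that involve some $\xi_s$. Each $Q_s'$ is orthogonal to all of the $\xi$'s, because $\delta_0$ is centered and independent of the four streams. The variable $\xi_s$ depends only on streams $s$ and $s+1$, and it has mean zero given the streams other than $s+1$. Of any two distinct $\xi$'s, at least one does not involve the stream in which the other is centered, so they are orthogonal.

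The variable $Q_s$ depends only on streams $s$, $s+1$, and $s+2$, and it has mean zero given the streams other than $s+2$. It is therefore orthogonal to $\xi_s$ and $\xi_{s+3}$, which do not involve stream $s+2$. It is also orthogonal to $\xi_{s+2}$, which is centered in stream $s+3$. The only remaining term is
\[
\E Q_s\xi_{s+1}=\E\beta_sW,\qquad W=\E[\xi_s^\circ\xi_{s+1}\mid\text{streams }s,\,s+1].
\]

The statistic $\bar X/g-\hat X$ is a U-statistic. Its conditional expectation given a larger unordered sample is thus its value on that sample. Hence its covariance at two nested sample sizes equals its variance at the larger size. Mark the quantities of pilot $s+1$ with primes. By (\ref{eq:exactvar}),
\[
W=\eta^2\sum_i\pi_iH_i,\qquad
H_i=\frac{\rho\rho'}{\max\{\rho^2S_iS/4,\ \rho'^2S_i'S'\}+\ell_i/\nu_i},
\]
for some random $\ell_i\in[0,\ell+1]$.

Bounding the maximum below by the geometric mean gives $H_i\le2(S_iSS_i'S')^{-1/2}$, so $\|H_i\|_4\le C$. By (\ref{eq:scales}), $0\le\ell_i/\nu_i\le Cu_i^2$. When $\rho,\rho',S_i,S_i',S,S'$ are near one, the maximum equals its second entry. There $H_i$ is a smooth function of these six variables and $\ell_i/\nu_i$. For $u_i\le1$, Lemma \ref{lem:delta} with $q=2$ gives $\|H_i-1\|_2\le Cu_i$, and for $u_i>1$ this bound is immediate. Thus $\|W-\eta^2\|_2\le C\eta^3$, and
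\[
|\E\beta_sW|\le\eta^2|1-\E\rho|+\|\beta_s\|_2\|W-\eta^2\|_2\le C\eta^4.
\]

Products of two $Q$-type terms have expectation $\mathcal O(\eta^4)$ by (\ref{eq:terms}). Altogether,
\[
\ACV^2G\le\frac{\eta^2}4(1+C_1\eta^2)
\]
for some $C_1=C_1(\kappa)$. Set $C_2=\max\{C_1,\eta_0^{-2}\}$. The choice $\eta^{-2}=(2\eps)^{-2}+C_2$ then gives $\eta\le\eta_0$ and
\[
\ACV^2G\le\frac{\eta^2}{4(1-C_2\eta^2)}=\eps^2.
\]

\emph{Step 5: the number of frames.} Each of the four streams is read by its own pilot, by one full update, and by one short update. For frames of type $i$, let these read up to positions $\tau_i$, $n_i$, and $n_i^\circ$. The number of frames captured is at most
\[
\max\{\tau_i,n_i,n_i^\circ\}\le n_i+(\nu_i/2-n_i)_++(\tau_i-\nu_i/2)_++(n_i^\circ-\nu_i/2)_+.
\]
For $x\ge0$, both $(\nu_i/2-x)_+$ and $(x/4-\nu_i/2)_+$ are at most $(x-\nu_i)^2/\nu_i$. By (\ref{eq:nu}) and Lemma \ref{lem:pilot}(iii), the maximum therefore has expectation at most $\nu_i+C\mathcal R$. Adding the four streams and the seed,
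\[
\E N\le4(\nu_1+\nu_2)+C\mathcal R
=\frac{(t_1+t_2)^2}{\sigma_P^4}\Big(\frac1{\eps^2}+4C_2\Big)+C\mathcal R\le N^*+C\mathcal R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The upper bound is Theorem \ref{thm:main}. For the lower bound, apply Theorem \ref{thm:lil} with $\sigma=1$. Along its pairs $N^*/\mathcal R\to0$, and $16(1-\eps^2)/3\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:read}]
The estimator $\breve\sigma_R$ is unbiased and independent of $G$. By Wendel's inequality $\Gamma(\alpha+1/2)^2/\Gamma(\alpha)^2\ge\alpha^2/(\alpha+1/2)$ \cite{wendel},
\[
1+\ACV^2\breve\sigma_R=\frac{\alpha\Gamma(\alpha)^2}{\Gamma(\alpha+1/2)^2}\le1+\frac1{n_3-1}.
\]
The quantity $1+\ACV^2$ is multiplicative over independent factors, which gives the claim.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{janesick} J.~R. Janesick, \emph{Photon Transfer: $DN\to\lambda$} (SPIE, 2007).
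\bibitem{HHP} A.~Hendrickson, D.~P. Haefner, and B.~L. Preece, ``On the optimal measurement of conversion gain in the presence of dark noise,'' arXiv:2301.08790 (2023).
\bibitem{BF} B.~P. Beecken and E.~R. Fossum, ``Determination of the conversion gain and the accuracy of its measurement for detector elements and arrays,'' Appl. Opt. \textbf{35}, 3471--3477 (1996).
\bibitem{H17} A.~J. Hendrickson, ``Centralized inverse-Fano distribution for controlling conversion gain measurement accuracy of detector elements,'' J. Opt. Soc. Am. A \textbf{34}, 1411--1423 (2017).
\bibitem{H21} A.~Hendrickson, ``A novel approach to photon transfer conversion gain estimation,'' arXiv:2106.14958 (2021).
\bibitem{PCHEM} A.~J. Hendrickson, D.~P. Haefner, S.~H. Chan, N.~R. Shade, and E.~R. Fossum, ``PCH-EM: A solution to information loss in the photon transfer method,'' arXiv:2403.04498 (2024).
\bibitem{haldane} J.~B.~S. Haldane, ``On a method of estimating frequencies,'' Biometrika \textbf{33}, 222--225 (1945).
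\bibitem{huber} M.~Huber, ``An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative error distribution independent of the mean,'' arXiv:1309.5413 (2013).
\bibitem{mendo} L.~Mendo, ``Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy and controlled sample size ratio,'' arXiv:2503.04876 (2025).
\bibitem{mcleish} D.~McLeish, ``A general method for debiasing a Monte Carlo estimator,'' Monte Carlo Methods Appl. \textbf{17}, 301--315 (2011).
\bibitem{RG} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' Oper. Res. \textbf{63}, 1026--1043 (2015).
\bibitem{BCG} J.~H. Blanchet, N.~Chen, and P.~W. Glynn, ``Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions,'' in \emph{Proceedings of the Winter Simulation Conference} (2015).
\bibitem{MKJ} S.~Moka, D.~P. Kroese, and S.~Juneja, ``Unbiased estimation of the reciprocal mean for non-negative random variables,'' arXiv:1907.01843 (2019).
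\bibitem{CCS} N.~Chopin, F.~R. Crucinio, and S.~S. Singh, ``Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations,'' arXiv:2403.20313 (2024).
\bibitem{stein} C.~Stein, ``A two-sample test for a linear hypothesis whose power is independent of the variance,'' Ann. Math. Statist. \textbf{16}, 243--258 (1945).
\bibitem{DML} V.~Chernozhukov \emph{et al.}, ``Double/debiased machine learning for treatment and structural parameters,'' Econom. J. \textbf{21}, C1--C68 (2018).
\bibitem{mnih} V.~Mnih, C.~Szepesv\'ari, and J.-Y. Audibert, ``Empirical Bernstein stopping,'' in \emph{Proceedings of the International Conference on Machine Learning} (2008).
\bibitem{woodroofe} M.~Woodroofe, ``Second order approximations for sequential point and interval estimation,'' Ann. Statist. \textbf{5}, 984--995 (1977).
\bibitem{kendall} D.~G. Kendall, ``Some problems in the theory of queues,'' J. R. Stat. Soc. B \textbf{13}, 151--185 (1951).
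\bibitem{wolfowitz} J.~Wolfowitz, ``The efficiency of sequential estimates and Wald's equation for sequential processes,'' Ann. Math. Statist. \textbf{18}, 215--230 (1947).
\bibitem{farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' Ann. Math. Statist. \textbf{35}, 36--72 (1964).
\bibitem{ARR} S.~Agrawal, A.~Ram, and A.~Ramdas, ``On stopping times of power-one sequential tests: tight lower and upper bounds,'' arXiv:2504.19952 (2025).
\bibitem{nagaev} S.~V. Nagaev, ``Large deviations of sums of independent random variables,'' Ann. Probab. \textbf{7}, 745--789 (1979).
\bibitem{wendel} J.~G. Wendel, ``Note on the gamma function,'' Amer. Math. Monthly \textbf{55}, 563--564 (1948).
\end{thebibliography}

\end{document}
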